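# The Minimax Model Error of Interpretable Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Zhu and Kveton (2023) measure the interpretability of a bandit algorithm by its *model error*: the largest squared error of least squares over the plausibly optimal actions, summed over $n$ rounds. Their algorithm CODE controls this error by optimal design. We show that on fixed action sets in dimension $d$, for $n\ge d^4$, the minimax model error is
$$\Theta(d\log n+d^2\log\log n).$$
CODE incurs $\Omega(d^2\log n)$ on the hypercube, so it loses a factor of $d$ at long horizons. On every finite spanning action set, the optimal coefficient of $\log n$ lies between $d$ and $d+O(\sqrt d)$. The minimax rate is attainable with regret $O(dn^{1/2+\varepsilon})$ for any fixed $\varepsilon>0$. Regret $O(d\sqrt{n\log n})$ costs at most one more factor of $\log\log n$ in the second term. When the action sets change, every algorithm incurs $\Omega(d^2\log n)$.

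## 1 Introduction

A *linear bandit* is a sequential experiment in which the mean reward of an action is a linear function of its features. Algorithms are usually compared by regret. An experimenter often also wants accurate reward estimates for the actions that are still in contention. Mukherjee et al. (2023) call such an algorithm *interpretable* and quantify this by the cumulative model error $Q_n$. They propose CODE, which always takes the most uncertain plausible action, and derive $Q_n=O(K\log(1/\delta)\log n)$ in $K$-armed bandits. They give no lower bound, and they study the model error of linear bandits only empirically. We answer the following question:

> *How small can the model error be, and does optimal design attain it?*

Two observations point in opposite directions.

- In any single round $t\ge d^2$, a worst-case squared error of order $d^2/t$ is unavoidable (Lemma 5.4). Summing over rounds suggests the rate $d^2\log n$.
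- The same parameter must serve in all rounds. A parameter that is hard to estimate now will separate some actions later, and these actions then stop counting.

The plausible set can keep shrinking, in new directions, at each of the $\log n$ time scales. The difficulty is to bound the total cost of all these changes on an arbitrary action set. Our contributions are as follows.

- We give an algorithm, TRACK, with model error $O(d\log n+d^2\log\log n)$ on every fixed finite action set, together with a regret guarantee (Theorem 2). The bounds do not depend on the number of actions.
- We prove that both terms are necessary (Theorems 1 and 3). The first is necessary on *every* finite spanning action set, with a constant that is sharp as $d$ grows.
- We show that CODE incurs $\Omega(d^2\log n)$ on a fixed action set, and that all algorithms do so on changing action sets (Theorems 4 and 5).

Section 2 describes the setting, and Section 3 presents the main ideas and related work. Section 4 proves the $d\log n$ lower bound. Section 5 establishes the minimax rate, Section 6 treats CODE and changing action sets, and Section 7 concludes. Complete proofs are in the appendix.

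## 2 Problem Formulation

We write $|x|$ for the Euclidean norm, $\mathbb B$ for the unit ball, and $\|x\|_M=\sqrt{x^\top Mx}$. The *oscillation* of a vector $h$ on a set $P$ is $\operatorname{osc}_P(h)=\max_{a,a'\in P}\langle a-a',h\rangle$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Throughout, $d\ge2$ and $n$ exceeds an absolute constant.

The action set $\mathcal A\subset\mathbb B\subset\mathbb R^d$ has $K<\infty$ elements and is fixed, except in Section 6.2 and Lemma 5.4. In round $t$, the learner takes $A_t\in\mathcal A$ and observes $Y_t=\mu(A_t)+\eta_t$. Here $\mu(a)=\langle a,\theta_*\rangle$ with $|\theta_*|\le1$. The noise is conditionally $1$-sub-Gaussian in the upper bound and i.i.d. standard Gaussian in the lower bounds. Let $a^*$ be an optimal action and $\Delta(a)=\mu(a^*)-\mu(a)$. The regret is $R_n=\mathbb E\sum_{t\le n}\Delta(A_t)$.

We use the estimator and confidence ellipsoid of Mukherjee et al. (2023), with $\lambda=L=S=1$ and failure probability $1/n$:
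$$V_t=I+\sum_{s<t}A_sA_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}A_sY_s,$$
$$\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\rho_t\},\qquad \rho_t=\sqrt{d\log(n(1+t))}+1.$$
We abbreviate
$$e_t=\hat\theta_t-\theta_*,\qquad Z_t=\|e_t\|_{V_t}^2,\qquad x_t=\|A_t\|_{V_t^{-1}}^2,\qquad u_t=\langle A_t,e_t\rangle .$$

Two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11) hold for every algorithm. First, for any $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sqrt{Z_t}\le\sqrt{d\log t+2\log(1/\delta)}+1\quad\text{for all }t.\tag{1}$$
Hence $\theta_*\in\bigcap_t\mathcal C_t$ with probability at least $1-1/n$, and $\mathbb E\max_{t\le n}Z_t^2\lesssim(d\log n)^2$. Second,
$$\sum_{t\le\tau}\log(1+x_t)=\log\det V_{\tau+1}\le d\log(1+\tau/d),\qquad \sum_{t\le n}x_t\le2d\log n.\tag{2}$$

## 3 Interpretable Exploration via Error Correction

The plausible action set is
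$$\tilde{\mathcal A}_t=\Big\{a\in\mathcal A:\max_{\theta\in\mathcal C_t}\langle a,\theta\rangle\ge\max_{a'\in\mathcal A}\min_{\theta\in\mathcal C_t}\langle a',\theta\rangle\Big\}.$$
CODE maximizes $\|a\|_{V_t^{-1}}$ over this set. TRACK instead keeps a set $P$ that contains $\tilde{\mathcal A}_t$ with high probability, and a second estimate $f$ of $\mu$, called the *reference*. In a *correction round*, it takes
$$a_t^\circ\in\arg\max_{a\in P}\big|\langle a,\hat\theta_t\rangle-f(a)\big|.\tag{3}$$
We make two remarks.

**(1) Correction:** If $f$ is accurate, the worst error of least squares on $P$ is close to its error at the action taken. Squared errors at the actions taken sum to at most about $d\log n$ under any algorithm.

**(2) Reference:** The reference must be much more accurate than least squares under a fixed design. It exploits the fact that the actions in $P$ have nearly equal rewards. Constructing it is our main technical step.

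### 3.1 Explainability Metric

The model error of Mukherjee et al. (2023), and its minimax value over all algorithms, are
$$Q_n=\sum_{t=1}^nq_t,\qquad q_t=\max_{a\in\tilde{\mathcal A}_t}\langle a,e_t\rangle^2,\qquad Q_n^*(\mathcal A)=\inf_{\rm algorithm}\ \sup_{|\theta_*|\le1}\mathbb E\,Q_n .$$
The algorithm chooses only the actions. It is always scored on $\hat\theta_t$, computed from all of its observations, and never on the reference.

### 3.2 Related Optimal Design Works

To our knowledge, the $K$-armed bound of Mukherjee et al. (2023) is the only earlier guarantee for $Q_n$. In linear bandits, CODE satisfies $q_t\le Z_tx_t$, so (1) and (2) give $\mathbb EQ_n\lesssim d^2\log^2n$.

Phased elimination uses optimal designs to control regret (Lattimore and Szepesvári, 2020, Chapter 22) and per-round gaps (Liu et al., 2024). Maiti et al. (2026) compare fixed and adaptive designs for identifying a good action. Simchi-Levi and Wang (2023) and Ma et al. (2026) characterize trade-offs between regret and inference on a fixed functional at the final round. None of these works bounds a cumulative error over a shrinking set of actions.

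Several of our tools have classical origins. The recursion in Lemma 4.1 goes back to Lai and Wei (1982). The reference is superefficient in the manner of Hodges' estimator (Le Cam, 1953). Its weights adapt the idea of building posteriors from pairwise tests (Baraud and Birgé, 2020). Volumes of inflated convex bodies serve as potentials in contextual search (Liu et al., 2021). Our batches follow the schedule of Cesa-Bianchi et al. (2013), and our design uses Fedorov's exchange argument (see Madan et al., 2019).

## 4 $K$-Armed Bandits: A Warm-Up

We first hold the $K$ actions fixed and identify the cost that recurs at every time scale.

**Theorem 1.** *(a) If $\mathcal A$ spans $\mathbb R^d$, then $\liminf_{n\to\infty}Q_n^*(\mathcal A)/\log n\ge d$.*

*(b) If $\mathcal A$ is the standard basis and $n\ge d^4$, then $Q_n^*(\mathcal A)\ge\frac15d\log n$.*

**Proof Sketch of Theorem 1:** At $\theta_*=0$, all actions stay plausible with high probability, so $q_t\ge u_t^2$. The following identity evaluates the sum of these errors.

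**Lemma 4.1 (Prediction Errors).** *For every algorithm and every stopping time $\tau\le n$,*
$$\mathbb E\sum_{t\le\tau}\frac{u_t^2}{1+x_t}=|\theta_*|^2-\mathbb EZ_{\tau+1}+\mathbb E\sum_{t\le\tau}\frac{x_t\eta_t^2}{1+x_t}\le1+d\log\Big(1+\frac{\mathbb E\tau}{d}\Big).$$

*Proof.* We have $e_{t+1}=e_t+V_{t+1}^{-1}A_t(\eta_t-u_t)$ and $\|A_t\|^2_{V_{t+1}^{-1}}=x_t/(1+x_t)$. Expanding the square gives
$$Z_{t+1}-Z_t=\frac{x_t\eta_t^2+2u_t\eta_t-u_t^2}{1+x_t}.$$
Sum and take expectations. The inequality follows from $x/(1+x)\le\log(1+x)$, (2), and Jensen's inequality. ∎

With finitely many actions, the middle expression at $\tau=n$ is close to $\mathbb E\log\det V_{n+1}$. A change of measure then shows that an algorithm with small worst-case model error must make this determinant large. The full proof is in Appendix A.1.

Two arms also give intuition for the $\log\log n$ term. Estimate the difference of their means by zero until a test rejects this value. If the gap is $\Delta$, the estimate is wrong by $\Delta$ for about $\Delta^{-2}\log\log n$ rounds. From then on, the empirical difference has squared error about $1/t$, until the worse arm becomes implausible near round $\Delta^{-2}\log n$. Each period costs about $\log\log n$.

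## 5 Linear Bandits

TRACK has two parameters, $\alpha\in(0,1/2]$ and an integer $H\ge1$. Assume $n\ge2d/\alpha$ and set
$$\rho=4\sqrt{d\log n},\qquad J=\lceil\log_2(\alpha n/d)\rceil,\qquad \epsilon_j=2^{-j/2}.$$

**Batches.** Phase $j\le J$ receives the label $\min\{H-1,\lfloor\log_{3/2}\frac{J}{J+1-j}\rfloor\}$. Phases with the same label form a *batch*. Let $b(j)$ be the first phase of the batch containing $j$. If the label is $h$, then $J+1-b(j)\le J(2/3)^h$. If also $h<H-1$, then $J+1-j>J(2/3)^{h+1}$. Therefore
$$J+1-b(j)\le\tfrac32(J+1-j)+J(2/3)^{H-1}.\tag{4}$$

**Designs.** Let $B$ be the active set at the start of a batch, and let $d'$ be the dimension of its span. The *design list* consists of $2d$ actions from $B$, with repetition allowed, whose Gram matrix $W=\sum bb^\top$ has the largest determinant on this span. All inverses of $W$ are taken on the span.

Replacing a list element $b$ by $a\in B$ multiplies the determinant by
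$$(1-b^\top W^{-1}b)(1+a^\top W^{-1}a)+(a^\top W^{-1}b)^2\le1.$$
Summing over the list gives $a^\top W^{-1}a\le d'/(2d-d'+1)\le1$.

In *batch coordinates*, we replace $a$ by $W^{-1/2}a$ and $\theta_*$ by $\vartheta=W^{1/2}\theta_*$. Mean rewards are unchanged, $B$ lies in the unit ball of $\mathbb R^{d'}$, and the list has Gram matrix $I$.

**Algorithm 1 (TRACK).** Set $P_1=\mathcal A$ and $f_0\equiv0$. For $j=1,\dots,J$:

1. If phase $j$ starts a batch, set $B=P_j$ and compute its design list.
2. Begin with one correction round (3), using $P=P_j$ and $f=f_{j-1}$. In each later round, toss an independent coin. With probability $\alpha$, take the next action of the design list, cyclically. Otherwise, play a correction round. End the phase after $2^{j+1}$ passes through the list.
3. In batch coordinates, let $\bar\theta_j$ and $\bar\theta_j'$ be the ordinary least-squares estimates from the first and last $2^j$ passes.
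4. Set $P_{j+1}=\{a\in P_j:\max_{a'\in P_j}\langle a'-a,\bar\theta_j\rangle\le6\rho\epsilon_j\}$.
5. Compute $g_j$ from Lemma 5.2. Let $f_j(a)$ be $\langle a,g_j\rangle$ plus the average of $Y_s-\langle A_s,g_j\rangle$ over the correction rounds of phase $j$.

Steps 4 and 5 use batch coordinates. Any remaining rounds form phase $J+1$ and are all correction rounds. For the analysis, we let phases $1,\dots,J$ finish even if they run past round $n$.

### 5.1 Model Error and Regret Analysis

**Theorem 2.** *For every finite $\mathcal A\subset\mathbb B$ and every $|\theta_*|\le1$, TRACK satisfies*
$$\mathbb EQ_n\le(1+4\alpha)\,d\log n+O\Big(\frac{\log n}{\alpha}+\frac{Hd^2\log\log n}{\alpha^2}\Big),\qquad R_n\lesssim n^{(2/3)^H}\,d\sqrt{\frac{n\log n}{\alpha}}.$$

Three choices of parameters are useful.

- With $\alpha=1/2$ and $(2/3)^H<\varepsilon$, the model error is $O(d\log n+d^2\log\log n)$ and the regret is $O(dn^{1/2+\varepsilon})$. Here the constants depend on $\varepsilon$.
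- With $\alpha=1/2$ and $H=\lceil\log_{3/2}\log n\rceil$, the regret is $O(d\sqrt{n\log n})$, which matches the $\tilde O(d\sqrt n)$ guarantee of CODE. The model error is $O(d\log n+d^2(\log\log n)^2)$.
- With $\alpha=1/(2\sqrt d)$, the coefficient of $\log n$ is $d+O(\sqrt d)$. By Theorem 1, it cannot be below $d$ on any spanning set.

**Proof Sketch of Theorem 2:** Define the good event
$$\xi_n=\{|\bar\theta_j-\vartheta|\le\rho\epsilon_j\text{ for all }j\le J\}\cap\{Z_t\le\rho^2\text{ for all }t\le n\}.$$

**Lemma 5.1 (Active Sets).** *We have $\mathbb P(\xi_n^c)\le n^{-3}$. On $\xi_n$, for every $j\le J+1$, all actions in $P_j$ have gap at most $12\rho\epsilon_j$. Moreover, $\tilde{\mathcal A}_t\subseteq P_j$ in every round $t\le n$ of phase $j$.*

The next lemma is the core of the proof. Least squares can contribute order $d$ to its sum in every phase. Our estimates contribute only $d\log\log n$ over a whole batch.

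**Lemma 5.2 (Reference).** *There are estimates $g_j$, computed from the design rounds of phases $1,\dots,j$, such that for every batch*
$$\mathbb E\Big[\mathbf 1_{\xi_n}\sum_{j\in\text{batch}}2^j\operatorname{osc}_{P_j}(g_j-\vartheta)^2\ \Big|\ \text{all coin tosses}\Big]\lesssim d\log\log n .$$

To see why, suppose that we knew a central point of a *future* active set. That point is very nearly optimal, which forces $\vartheta$ to be almost constant across that set. The remaining uncertainty can be charged to how much the active set shrinks in the meantime.

A single vector provides this information for all phases: the *sum* of the centers. The learner subtracts the centers it has already seen and is left with the sum of the future ones. This vector is needed only to precision $1/\mathrm{polylog}\,n$, so guessing it costs $O(d\log\log n)$ nats.

The charging step uses the following lemma. For a convex body $D$, put $U(D)=\{h:\operatorname{osc}_D(h)\le1\}$. Its *Santaló point* $s(D)$ is the interior point for which the polar body $(D-s(D))^\circ$ has its barycenter at the origin (Santaló, 1949).

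**Lemma 5.3 (Covering).** *Let $D'\subseteq D$ be convex bodies in $\mathbb R^{d'}$, and let $t\ge1$. Then $(D'-s(D'))^\circ$ is covered by at most*
$$e^{3d'/t}\,\frac{\operatorname{vol}U(D')}{\operatorname{vol}U(D)}$$
*translates of $8t^3U(D)$.*

Along a nested sequence of bodies, the volume ratios telescope. Correction rounds then transfer the accuracy of the reference to $\hat\theta_t$. The full proofs are in Appendices A.2 and A.3.

### 5.2 Matching Lower Bound

**Theorem 3.** *Let $n\ge d^4$, and let $\mathcal A$ be a $1/2$-net of the unit sphere. Then $Q_n^*(\mathcal A)\gtrsim d^2\log\log n$. Consequently,*
$$\sup_{\mathcal A}Q_n^*(\mathcal A)=\Theta(d\log n+d^2\log\log n).$$

We use a one-round bound, proved in Appendix A.4. It allows action sets $\mathcal A_t\subset\mathbb B$ that change over time, in which case $\mathcal A_t$ replaces $\mathcal A$ in the definition of $\tilde{\mathcal A}_t$. Put $C_0=4\cdot10^5$.

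**Lemma 5.4 (Per-Round Error).** *Let $d^2\le s\le t\le\min\{n,s\log n\}$. Draw $\theta_*$ and side information $\mathcal S$ before play, with $\mathbb P(|\theta_*|>1)\le1/20$. Suppose that:*

- *given $\mathcal S$, we have $\theta_*\sim\mathcal N(\phi,\frac{d}{C_0s}I)$;*
- *the sets $\mathcal A_1,\dots,\mathcal A_t$ are determined by $\mathcal S$;*
- *$\mathcal A_t$ is a $1/2$-net of the unit sphere of $\phi^\perp$.*

*Then every algorithm has $\mathbb E[q_t\mathbf 1\{|\theta_*|\le1\}]\gtrsim d^2/t$.*

*Proof of Theorem 3.* Take $s=d^2$, $\phi=0$, and no side information. Then $\mathbb E|\theta_*|^2=1/C_0$, so Lemma 5.4 applies. Summing over $d^2\le t\le d^2\log n$ gives the first claim. The second follows from the first, Theorem 1(b), and Theorem 2 with $H=1$ and $\alpha=1/2$. ∎

## 6 Comparisons

### 6.1 CODE on the Hypercube

**Theorem 4.** *Let $n\ge d^4$, $\mathcal A=\{\pm d^{-1/2}\}^d$, and $\theta_*=0$. Then CODE, with ties broken in a fixed order, has $\mathbb EQ_n\gtrsim d^2\log n$.*

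CODE therefore misses the minimax rate by a factor of order at least $\min\{d,\log n/\log\log n\}$. On this instance, with high probability, its actions do not depend on the rewards, so it never reacts to the errors that actually occur.

### 6.2 Linear Bandits with Changing Arms

**Theorem 5.** *Let $n\ge d^4$. For every algorithm, there are $|\theta_*|\le1$ and action sets $\mathcal A_1,\dots,\mathcal A_n$, fixed before play and each of size at most $5^d$, such that $\mathbb EQ_n\gtrsim d^2\log n$.*

Thus Theorem 2 needs a fixed action set. With changing sets, the worst-case model error of CODE is optimal up to a factor of $\log n$. Both theorems are proved in Appendix A.4.

## 7 Conclusions and Future Work

The minimax model error on fixed action sets is $\Theta(d\log n+d^2\log\log n)$. CODE can pay $d^2$ at every time scale, whereas only $\log\log n$ such payments are necessary. Reducing uncertainty and reducing model error are therefore different objectives.

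Two questions remain open. TRACK knows the horizon and uses exponentially many experts, and we do not know whether a computationally efficient algorithm attains the same rate. We also do not know whether the second factor of $\log\log n$ is necessary under $\tilde O(d\sqrt n)$ regret.

## A Appendix

### A.1 $K$-Armed Bandit Proof

We may assume that $\sup_{\theta_*}\mathbb EQ_n\le d\log n$, since otherwise both claims of Theorem 1 hold. The subscript $0$ refers to $\theta_*=0$.

**Step 1 (All actions are plausible):** Let $\mathcal E=\{0\in\mathcal C_t\text{ for all }t\le n\}$. This event depends only on the observed history, and $\mathbb P_0(\mathcal E^c)\le1/n$. On $\mathcal E$, all upper confidence bounds are nonnegative and all lower confidence bounds are nonpositive. Hence every action is plausible and $q_t\ge u_t^2$. We always have $u_t^2\le Z_tx_t$. By (1), (2) and Cauchy–Schwarz,
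$$\mathbb E_0\Big[\mathbf 1_{\mathcal E^c}\sum_{t\le n}Z_tx_t\Big]\lesssim d^2n^{-1/2}\log^2n.\tag{5}$$

**Step 2 (Reduction to the determinant):** If $A_t$ was taken $m$ times before round $t$, then $x_t\le1/(1+m)$. So $\sum_tx_t^2\le2K$, and
$$\sum_{t\le n}\frac{x_t}{1+x_t}\ge\sum_{t\le n}\big(\log(1+x_t)-x_t^2\big)\ge\log\det V_{n+1}-2K.$$
Let $n_a$ be the number of times that $a$ is taken, and let $S_a$ be the sum of its noise terms. Under $\mathbb P_0$, Cauchy–Schwarz gives
$$Z_{n+1}=\sup_{v\ne0}\frac{(\sum_aS_a\langle a,v\rangle)^2}{\|v\|^2_{V_{n+1}}}\le\sum_{a:n_a>0}\frac{S_a^2}{n_a}.$$
Each $S_a$ is a Gaussian random walk $S(m)$ evaluated at $m=n_a$. The maximal inequality gives $\mathbb P(\max_{2^i\le m<2^{i+1}}S(m)^2/m>y)\le2e^{-y/4}$. A union bound over $i\le\log_2n$ yields $\mathbb E_0Z_{n+1}\lesssim K\log\log n$. By Lemma 4.1 and (5),
$$\mathbb E_0Q_n\ge\mathbb E_0\log\det V_{n+1}-O\big(K\log\log n+d^2n^{-1/2}\log^2n\big).\tag{6}$$

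**Step 3 (No direction is neglected):** Fix a unit vector $v$, a number $N\ge1$, and $y>0$. Put
$$\chi(v)=\max_a\langle a,v\rangle^2,\qquad \theta_\pm=\pm v/\sqrt N,\qquad \Lambda=\sum_{t\le n}\langle A_t,\theta_+\rangle Y_t.$$
On the event $\mathcal F=\{\|v\|^2_{V_{n+1}}\le N\}$, we have $\sum_t\langle A_t,\theta_+\rangle^2\le1$. Stopping $\Lambda$ before this sum exceeds one and applying Chebyshev's inequality gives $\mathbb P_0(\mathcal F,|\Lambda|>y)\le y^{-2}$.

Consider a history in $\mathcal F\cap\mathcal E\cap\{|\Lambda|\le y\}$. The likelihood ratios of $\theta_+$ and $\theta_-$ against $0$ are both at least $e^{-y-1/2}$. Since all actions are plausible, the model errors of this history under $\theta_+$ and $\theta_-$ sum to at least $2n\chi(v)/N$. The two expected model errors sum to at most $2d\log n$. Therefore
$$\mathbb P_0\big(\|v\|^2_{V_{n+1}}\le N\big)\le\frac1n+\frac1{y^2}+\frac{e^{y+1/2}Nd\log n}{n\chi(v)}.\tag{7}$$

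**Step 4 (Conclusion):** For (b), apply (7) to each basis vector with $N=\sqrt n$ and $y=2$. The right side is at most $1/2$. As $V_{n+1}$ is diagonal, $\mathbb E_0\log\det V_{n+1}\ge\frac14d\log n$. Now use (6).

For (a), choose finitely many unit vectors such that each non-spanning subset of $\mathcal A$ is orthogonal to one of them. Each has $\chi(v)>0$. Apply (7) to them with $N=1+Kn/\log^2n$, letting $n\to\infty$ and then $y\to\infty$. It follows that, with probability $1-o(1)$, the actions taken more than $n/\log^2n$ times span $\mathbb R^d$. In that case $\det V_{n+1}\ge c_{\mathcal A}(n/\log^2n)^d$ for a constant $c_{\mathcal A}>0$. Since $\det V_{n+1}\ge1$ always, (6) gives $\mathbb E_0Q_n\ge(1-o(1))d\log n$. ∎

### A.2 Construction of the Reference

**Proof of Lemma 5.3.** We begin with a standard packing bound. Let $\Omega'\subseteq\Omega$ be convex bodies. Take a maximal family of disjoint sets $x+t\Omega'$ with $x\in\Omega$. They all lie in $(1+t)\Omega$. By maximality, $\Omega$ is covered by at most
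$$(1+1/t)^{d'}\operatorname{vol}\Omega/\operatorname{vol}\Omega'\quad\text{translates of }t(\Omega'-\Omega').\tag{8}$$

We also use an inequality of Milman and Pajor (2000). If convex bodies $X$ and $Y$ have their barycenters at the origin, then
$$\operatorname{vol}X\cdot\operatorname{vol}Y\le\operatorname{vol}(X+Y)\cdot\operatorname{vol}(X\cap(-Y)).$$

Let $\Omega=(D'-s(D'))^\circ$ and $\Omega'=\Omega\cap(-t\Omega)$. Taking $X=\Omega$ and $Y=t\Omega$ gives $\operatorname{vol}\Omega/\operatorname{vol}\Omega'\le(1+1/t)^{d'}$. Every $h\in\Omega'$ has $\operatorname{osc}_{D'}(h)\le1+t\le2t$. By (8), $\Omega$ is covered by at most $e^{2d'/t}$ translates of $4t^2U(D')$.

Next apply (8) to the symmetric bodies $U(D)\subseteq U(D')$. This covers $U(D')$ by at most $e^{d'/t}\operatorname{vol}U(D')/\operatorname{vol}U(D)$ translates of $2tU(D)$. Composing the two covers proves the lemma. ∎

**Proof of Lemma 5.2.** Condition on all coin tosses and on the history before the batch. The coins fix the type of every round. Conditioning on them preserves the noise assumption, because later coins are independent of all earlier events.

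We work in batch coordinates. The case $d'=0$ is trivial. Since the design list has Gram matrix $I$, each of $\zeta=(\bar\theta_j-\vartheta)/\epsilon_j$ and $\zeta=(\bar\theta'_j-\vartheta)/\epsilon_j$ satisfies
$$\mathbb E\,e^{\langle v,\zeta\rangle}\le e^{|v|^2/2}\quad\text{for all }v,\tag{9}$$
conditionally on the history before its passes begin.

**Step 1 (Blocks and centers):** Let $k=\lceil8\log_2\log n\rceil$ and $\kappa=2^{-k}\le(\log n)^{-8}$. Cut the batch into blocks of $k$ consecutive phases, the last possibly shorter. We run separate procedures on the odd and even blocks, so it suffices to treat one class.

Number its blocks $1,\dots,m$, where $m\le J$ is known in advance. Their first phases satisfy $j_{i+1}=j_i+2k$. Define
$$r_i=12\rho\epsilon_{j_i},\qquad \mathcal B_i=\bar\theta_{j_i}+r_i\mathbb B,\qquad D_i=\operatorname{conv}P_{j_i}+\kappa\mathbb B.$$
Then $r_{i+1}=\kappa r_i$ and $D_{i+1}\subseteq D_i$. Let $c_i$ be the point of $\operatorname{conv}P_{j_i}$ nearest to $s(D_i)$, so that $|c_i-s(D_i)|\le\kappa$. Finally, put $D_{m+1}=c_m+\kappa\mathbb B\subseteq D_m$.

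**Step 2 (Experts):** Let $\mathcal Z$ be a $\kappa$-net of $J\mathbb B$ with $|\mathcal Z|\le(3J/\kappa)^d$. For $z\in\mathcal Z$, define
$$F_{i,z}(g)=(m-i)\max_{a\in B}\langle a,g\rangle-\langle z-c_1-\dots-c_i,\,g\rangle,$$
$$G_i(z)=\Big\{g\in\mathcal B_i:F_{i,z}(g)\le\min_{\mathcal B_i}F_{i,z}+4\kappa r_i\Big\}.$$
Let $\Gamma_i(z)$ be the set of centers of a smallest cover of $G_i(z)$ by translates of $104J^3\kappa r_i\,U(D_i)$. This set is known before the data for $\bar\theta'_{j_i}$ are collected.

An *expert* in block $i$ is a sequence $\omega=(z,p_1,\dots,p_i)$ with $z\in\mathcal Z$ and $p_l\in\Gamma_l(z)$. It predicts $p_i$ throughout the block. Its prior weight is
$$\pi(\omega)=\Big(|\mathcal Z|\prod_{l\le i}|\Gamma_l(z)|\Big)^{-1}.$$

**Step 3 (The correct guess localizes the parameter):** Assume $\xi_n$, so that $\vartheta\in\mathcal B_i$ for every $i$. Choose $z^*\in\mathcal Z$ within distance $\kappa$ of $c_1+\dots+c_m$. For $c\in\operatorname{conv}B$, let $\Delta_g(c)=\max_{a\in B}\langle a-c,g\rangle\ge0$. Put
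$$F_i(g)=\sum_{l=i+1}^m\Delta_g(c_l)\ge0.$$
Lemma 5.1 gives $F_i(\vartheta)\le\sum_{l>i}r_l\le2\kappa r_i$.

The difference $F_{i,z^*}-F_i$ is a linear function of norm at most $\kappa$. It therefore varies by at most $2\kappa r_i$ on $\mathcal B_i$. This has two consequences:
$$\vartheta\in G_i(z^*),\qquad F_i(g)\le F_i(\vartheta)+6\kappa r_i\le8\kappa r_i\quad\text{for all }g\in G_i(z^*).$$

Take $g\in G_i(z^*)$ and put $h=g-\vartheta$, so that $|h|\le2r_i$. If $i<m$ and $a\in P_{j_{i+1}}$, then
$$\langle h,a-c_{i+1}\rangle=\langle g,a-c_{i+1}\rangle+\langle\vartheta,c_{i+1}-a\rangle\le\Delta_g(c_{i+1})+\Delta_\vartheta(a)\le9\kappa r_i.$$
Hence $\langle h,x-s(D_{i+1})\rangle\le9\kappa r_i+2\kappa|h|\le13\kappa r_i$ for every $x\in D_{i+1}$. That is,
$$G_i(z^*)-\vartheta\subseteq13\kappa r_i\,\big(D_{i+1}-s(D_{i+1})\big)^\circ.\tag{10}$$
For $i=m$, the right side is $13r_m\mathbb B$, so (10) holds there too.

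**Step 4 (A good expert has large prior weight):** By (10) and Lemma 5.3 with $t=J$,
$$\log|\Gamma_i(z^*)|\le\frac{3d}J+\log\frac{\operatorname{vol}U(D_{i+1})}{\operatorname{vol}U(D_i)}.$$
We have $U(D_1)\supseteq\frac14\mathbb B$ and $U(D_{m+1})=\frac1{2\kappa}\mathbb B$. Choose $p_i^*\in\Gamma_i(z^*)$ whose translate contains $\vartheta$, and let $\omega^*=(z^*,p_1^*,\dots,p_m^*)$. Telescoping gives
$$\log\frac1{\pi(\omega^*)}\le d\log\frac{3J}\kappa+3d+d\log\frac2\kappa\lesssim d\log\log n.\tag{11}$$
For a phase $j$ in block $i$, we have $P_j\subseteq D_i$ and $2^jr_i^2\le144\rho^2/\kappa$. Therefore
$$\sum_i\sum_{j\in\text{block }i}2^j\operatorname{osc}_{P_j}(p_i^*-\vartheta)^2\lesssim J^7\kappa\rho^2\lesssim d.\tag{12}$$
The expert $\omega^*$ depends on future data. The remaining steps hold for all experts simultaneously, so this dependence is harmless.

**Step 5 (Pairwise tests):** Fix a phase $j$. Define the symmetric set $\mathcal V=(P_j-P_j)/(2\epsilon_j)$ and the seminorm
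$$\|h\|_j=\max_{v\in\mathcal V}\langle v,h\rangle=\frac{\operatorname{osc}_{P_j}(h)}{2\epsilon_j}.$$
By (9), $\langle v,\bar\theta'_j-\vartheta\rangle$ is conditionally $1$-sub-Gaussian for each $v\in\mathcal V$.

Consider experts $\omega,\omega'$ with current predictions $p,p'$. Choose $v\in\mathcal V$ with $|\langle v,p-p'\rangle|=\|p-p'\|_j$, using the same $v$ for both orders of the pair. Define the antisymmetric statistic
$$\Phi(\omega,\omega')=\tfrac12\langle v,\bar\theta'_j-p\rangle^2-\tfrac12\langle v,\bar\theta'_j-p'\rangle^2.$$
Write $\ell_j(\omega)=\|p-\vartheta\|_j^2$. The triangle inequality gives $\|p-\vartheta\|_j\le|\langle v,p-\vartheta\rangle|+2\|p'-\vartheta\|_j$. Thus $\langle v,p-\vartheta\rangle^2\ge\frac12\ell_j(\omega)-4\ell_j(\omega')$, and
$$\Phi(\omega,\omega')\ge\tfrac14\ell_j(\omega)-\tfrac52\ell_j(\omega')+\langle v,p'-p\rangle\langle v,\bar\theta'_j-\vartheta\rangle.$$
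Since $\langle v,p'-p\rangle^2\le2\ell_j(\omega)+2\ell_j(\omega')$, we obtain the conditional bound
$$\mathbb E\exp\Big(\tfrac1{64}\ell_j(\omega)-\tfrac{21}{64}\ell_j(\omega')-\tfrac18\Phi(\omega,\omega')\Big)\le1.\tag{13}$$

**Step 6 (Weights):** Start with uniform weights on $\mathcal Z$. At the start of each block, split the weight of each expert equally among its extensions. Let $w_j$ be the weights just before the update in phase $j$. Replace them by a probability vector $\nu_j$ that satisfies
$$\nu_j(\omega')\ \propto\ w_j(\omega')\exp\Big(\tfrac18\sum_\omega\nu_j(\omega)\Phi(\omega,\omega')\Big).$$
Such a vector exists by Brouwer's theorem. We define $g_j$ as the mean prediction under $\nu_j$.

Take logarithms in the last display and average over $\omega'\sim\nu_j$. By antisymmetry, the logarithm of the normalizing constant equals $-\mathrm{KL}(\nu_j\|w_j)$. Hence
$$\log\frac{\nu_j(\omega')}{w_j(\omega')}=\tfrac18\sum_\omega\nu_j(\omega)\Phi(\omega,\omega')+\mathrm{KL}(\nu_j\|w_j).\tag{14}$$
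Let $X_j(\omega')$ be the average of the exponential in (13) over $\omega\sim w_j$. Its conditional mean is at most one. Combine (14) with the inequality $\log\mathbb E_we^\varphi\ge\mathbb E_\nu\varphi-\mathrm{KL}(\nu\|w)$ and the convexity of $\|\cdot\|_j^2$. For every expert $\omega'$, this gives
$$\tfrac1{64}\|g_j-\vartheta\|_j^2\le\log\frac{\nu_j(\omega')}{w_j(\omega')}+\log X_j(\omega')+\tfrac{21}{64}\ell_j(\omega').\tag{15}$$

**Step 7 (Summation):** Let $\bar X=\sum_\omega\pi(\omega)\prod_jX_j(\omega)$. The sum runs over the experts of the last block, and each factor is evaluated at the relevant prefix. Splitting an expert leaves the running version of this sum unchanged, and each new factor has conditional mean at most one. Hence $\mathbb E\bar X\le1$.

On $\xi_n$, sum (15) along $\omega^*$. The first terms telescope to at most $\log(1/\pi(\omega^*))$. The second terms sum to at most $\log(1/\pi(\omega^*))+\log\bar X$. By (11) and (12),
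$$\mathbf 1_{\xi_n}\sum_j2^j\operatorname{osc}_{P_j}(g_j-\vartheta)^2\lesssim d\log\log n+\bar X.$$
Take expectations and add the two classes of blocks. ∎

### A.3 Linear Bandit Proof

**Proof of Lemma 5.1.** Integrating (9) over $v\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{|\zeta|^2/4}\le2^{d/2}$. So $\mathbb P(|\zeta|>\rho)\le n^{-4}$. Together with (1) at $\delta=n^{-4}$, this yields $\mathbb P(\xi_n^c)\le(J+1)n^{-4}\le n^{-3}$.

On $\xi_n$, the estimate $\bar\theta_j$ errs by at most $\rho\epsilon_j$ on $P_j$. By induction, $a^*$ is never removed, and
$$\{a\in P_j:\Delta(a)\le4\rho\epsilon_j\}\subseteq P_{j+1}\subseteq\{a:\Delta(a)\le8\rho\epsilon_j\}.\tag{16}$$
This gives the gap bound, since $8\sqrt2<12$ and all gaps in $P_1$ are at most $2$.

Once phase $i$ is complete, every $a\in P_i$ satisfies $V_t\succeq2^iW\succeq2^iaa^\top$. Regardless of $\xi_n$, we therefore have
$$\|a\|_{V_t^{-1}}\le\epsilon_i\quad\text{for all }a\in P_i.\tag{17}$$
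Let $t\le n$ lie in phase $j$, and let $a\in\tilde{\mathcal A}_t$. On $\xi_n$, both $\rho_t$ and $\sqrt{Z_t}$ are at most $\rho$. Hence
$$\Delta(a)\le2\rho\big(\|a\|_{V_t^{-1}}+\|a^*\|_{V_t^{-1}}\big).$$
If $a\in P_i$ with $i<j$, then (17) gives $\Delta(a)\le4\rho\epsilon_i$, and (16) gives $a\in P_{i+1}$. Starting from $P_1=\mathcal A$, we conclude that $a\in P_j$. ∎

**Proof of Theorem 2.**

**Step 1 (Phase lengths):** Let $T_j$ be the length of phase $j$. For $j\le J$, the phase contains $M_j=d2^{j+2}$ design rounds, and $T_j-1$ is the number of tosses needed for $M_j$ successes. Thus $\mathbb ET_j=1+M_j/\alpha$ and $\operatorname{Var}T_j\le M_j/\alpha^2$. Also $T_{J+1}\le n\le d2^J/\alpha$. Therefore
$$\mathbb E\max_{j\le J+1}2^{-j}T_j\lesssim\frac d\alpha+\sum_{j\le J}\frac{2^{-j}\sqrt{M_j}}\alpha\lesssim\frac d\alpha.\tag{18}$$
Let $N_j=T_j-M_j\ge1$ be the number of correction rounds. The identity $\frac1{l+1}\binom{l+M-1}{l}=\frac1{M-1}\binom{l+M-1}{l+1}$ gives
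$$\mathbb E\frac1{N_j}=\sum_{l\ge0}\binom{l+M_j-1}{l}\frac{\alpha^{M_j}(1-\alpha)^l}{l+1}\le\frac{\alpha}{(1-\alpha)(M_j-1)}\le\frac{4\alpha}{M_j}.\tag{19}$$

**Step 2 (Error of the reference):** Let $\psi_j=\max_{a\in P_{j+1}}|f_j(a)-\mu(a)|$, so that $\psi_0\le1$. For $j\ge1$, let $\bar\eta_j$ be the average noise in the correction rounds of phase $j$. The actions in those rounds lie in $P_j$, so
$$\psi_j\le\operatorname{osc}_{P_j}(g_j-\vartheta)+|\bar\eta_j|.$$
Given the coins, $\mathbb E\bar\eta_j^2\le1/N_j$. For $j<J$, the variables $T_{j+1}$ and $N_j$ are independent. For $j=J$, we have the deterministic bound on $T_{J+1}$. In both cases, (19) gives $\mathbb E[T_{j+1}\bar\eta_j^2]\lesssim1$. Applying Lemma 5.2 to each of at most $H$ batches, and then (18), we obtain
$$\Psi:=\mathbb E\Big[\mathbf 1_{\xi_n}\sum_{j=0}^JT_{j+1}\psi_j^2\Big]\lesssim\log n+\frac{Hd^2\log\log n}{\alpha}.\tag{20}$$

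**Step 3 (Errors in correction rounds):** In a correction round of phase $j$, we have $x_t\le2^{1-j}$. This follows from (17) for $j\ge2$ and from $x_t\le1$ for $j=1$. Let $\tau_j$ be the last round of phase $j$, truncated at $n$. Then $\mathbb E\tau_j\lesssim d2^j/\alpha$, and Lemma 4.1 gives
$$\mathbb E\sum_{t\le n}u_t^2\mathbf 1\{\text{correction}\}\le\mathbb E\sum_{t\le n}\frac{u_t^2}{1+x_t}+\sum_{j\le J+1}2^{1-j}\,\mathbb E\sum_{t\le\tau_j}\frac{u_t^2}{1+x_t}\le d\log n+O(d/\alpha).$$
The action $a_t^\circ$ is determined before the coin of round $t$ is tossed. The round is a correction round with conditional probability at least $1-\alpha$. Hence
$$\mathbb E\sum_{t\le n}\langle a_t^\circ,e_t\rangle^2\le\frac{d\log n+O(d/\alpha)}{1-\alpha}.\tag{21}$$

**Step 4 (Model error):** On $\xi_n$, Lemma 5.1 and (3) show that every round $t\le n$ of phase $j$ satisfies $\sqrt{q_t}\le|\langle a_t^\circ,e_t\rangle|+2\psi_{j-1}$. Thus
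$$q_t\le(1+\alpha)\langle a_t^\circ,e_t\rangle^2+\frac6\alpha\psi_{j-1}^2.$$
We always have $q_t\le Z_t$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\xi_n^c}Q_n]\lesssim n\cdot d\log n\cdot n^{-3/2}\lesssim d$. The bound on $\mathbb EQ_n$ now follows from (20), (21), and $\frac{1+\alpha}{1-\alpha}\le1+4\alpha$.

**Step 5 (Regret):** All actions of phase $j\le J$ lie in $P_{b(j)}$. By Lemma 5.1,
$$R_n\lesssim1+\frac{d\rho}\alpha\sum_{j\le J}2^{j-b(j)/2}+n\rho\,2^{-J/2}.$$
By (4),
$$j-\frac{b(j)}2\le\frac{J+1}2-\frac{J+1-j}4+J(2/3)^H.$$
Sum the geometric series, and use $\alpha n/d\le2^J\le2\alpha n/d\le n$. This gives $R_n\lesssim\rho\sqrt{dn/\alpha}\;n^{(2/3)^H}$. ∎

### A.4 Remaining Lower Bounds

**Proof of Lemma 5.4.** Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, whose dimension is at least $d-1$.

**Step 1 (The error is large):** Given $\mathcal S$ and the history before round $t$, the parameter is Gaussian with precision
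$$\Sigma^{-1}=\frac{C_0s}dI+V_t-I,\qquad \operatorname{tr}\Sigma^{-1}\le(C_0+1)t.$$
For an orthonormal basis $(b_i)$ of $\phi^\perp$, the conditional mean of $|\Pi e_t|^2$ is at least
$$\sum_ib_i^\top\Sigma b_i\ge\sum_i\frac1{b_i^\top\Sigma^{-1}b_i}\ge\frac{(d-1)^2}{(C_0+1)t}.$$
A Gaussian vector $X$ with any mean satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. By the Paley–Zygmund inequality, $|\Pi e_t|^2$ is at least a quarter of this bound with probability at least $3/16$.

We remove three events, each of probability at most $1/20$:

- $|\theta_*|>1$;
- $|\theta_*-\phi|^2>20d^2/(C_0s)$;
- $|\theta_*|\le1$ and (1) fails with $\delta=1/20$.

The remaining event has probability at least $3/80$. We work on it from now on.

**Step 2 (An action with large error and large width):** Averaging over the basis $(b_i)$ gives a unit vector $v\in\phi^\perp$ with $\|v\|^2_{V_t}\le1+t/(d-1)\le3t/d$. Let $v'=\Pi e_t/|\Pi e_t|$, and choose the sign of $v$ so that $\langle v,v'\rangle\ge0$.

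Take $a\in\mathcal A_t$ within distance $1/2$ of $(v+v')/|v+v'|$. Its inner products with $v$ and $v'$ are at least $1/\sqrt2-1/2>1/5$. Hence
$$\langle a,e_t\rangle^2\ge\frac{|\Pi e_t|^2}{25}\gtrsim\frac{d^2}t,\qquad \|a\|_{V_t^{-1}}\ge\frac{\langle a,v\rangle}{\|v\|_{V_t}}\ge\frac19\sqrt{\frac dt}.$$

**Step 3 (The action is plausible):** For $n\ge400$,
$$\rho_t-\sqrt{Z_t}\ge\frac{d\log n-2\log20}{2\sqrt{3d\log n}}\ge\frac17\sqrt{d\log n}.$$
Thus every lower confidence bound is at most the corresponding mean. Since $t\le s\log n$, the upper confidence bound of $a$ is at least $\mu(a)+d/(63\sqrt s)$. All actions are orthogonal to $\phi$, so all gaps are at most $2|\theta_*-\phi|\le d/(70\sqrt s)$. Therefore $a\in\tilde{\mathcal A}_t$ and $q_t\gtrsim d^2/t$. ∎

**Proof of Theorem 4.** Consider the deterministic sequence that maximizes $\|a\|_{V_t^{-1}}$ over the whole hypercube. With the same noise, CODE follows this sequence on the event $\mathcal E$ of Appendix A.1. For this sequence, put
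$$q_t'=\max_{a\in\mathcal A}\langle a,e_t\rangle^2=\|e_t\|_1^2/d\le Z_tx_t.$$
The numbers $x_t$ are nonincreasing, so (2) gives $x_t\le2d\log n/t$. Averaging $\|a\|^2_{V_t^{-1}}$ over the hypercube gives $\operatorname{tr}V_t^{-1}\le dx_t\le1/2$ for $t\ge n^{3/4}$.

For such $t$, the centered Gaussian vector $e_t$ has covariance $V_t^{-1}-V_t^{-2}\succeq\frac12V_t^{-1}$. Each coordinate has variance at least $1/(2(V_t)_{ii})\ge d/(4t)$. Hence
$$\mathbb Eq_t'\ge\frac{(\mathbb E\|e_t\|_1)^2}d\ge\frac{d^2}{2\pi t}.$$
On $\mathcal E$, we have $q_t=q_t'$. Sum over $n^{3/4}\le t\le n$, and bound the contribution of $\mathcal E^c$ by (5). ∎

**Proof of Theorem 5.** Put $s_i=2^id^2$ and $\lambda_i=C_0s_i/d$. Before play, draw $\theta_*\sim\mathcal N(0,I/\lambda_0)$ and conditionally independent vectors $O_i\sim\mathcal N(\theta_*,I/\lambda_{i-1})$ for $i\ge1$. Given $O_1,\dots,O_i$, the parameter has law $\mathcal N(\phi_i,I/\lambda_i)$, where $\phi_0=0$.

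For $s_i\le t<s_{i+1}$, let $\mathcal A_t$ be a $1/2$-net of the unit sphere of $\phi_i^\perp$ with at most $5^d$ points. For $t<s_0$, use the same set as for $i=0$. Lemma 5.4 applies in every round $t\ge d^2$, with $s=s_i$ and $\mathcal S=(O_1,\dots,O_i)$. Therefore
$$\mathbb E\big[Q_n\mathbf 1\{|\theta_*|\le1\}\big]\gtrsim d^2\log(n/d^2)\ge\tfrac12d^2\log n.$$
Some realization of the parameter and the action sets, with $|\theta_*|\le1$, has at least this expected model error. ∎

## B Table of Notations

| Notation | Definition |
|---|---|
| $\tilde{\mathcal A}_t$, $q_t$, $Q_n$ | Plausible set, per-round model error, cumulative model error |
| $e_t$, $Z_t$ | Least-squares error and its squared $V_t$-norm |
| $u_t$, $x_t$ | Error and squared width at the action taken |
| $\alpha$, $H$, $J$ | Design probability, bound on the number of batches, number of phases with design rounds |
| $P_j$, $B$ | Active set in phase $j$ and at the start of a batch |
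| $\vartheta$ | Model parameter in batch coordinates |
| $g_j$, $f_j$ | Reference slope and reference reward estimate |
| $s(D)$, $U(D)$ | Santaló point of $D$ and unit ball of $\operatorname{osc}_D$ |
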